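\documentclass[10pt]{IEEEtran}

\usepackage{amsmath,amssymb,amsthm}

\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{example}{Example}

\DeclareMathOperator{\supp}{supp}
\newcommand{\gen}[1]{\langle #1 \rangle}
\newcommand{\F}{\mathbb{F}}
\newcommand{\ball}{\mathcal{B}}

\begin{document}

\title{The Packing Radius for Poset Metrics:\\
a Direct Proof of the Partition Formula}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
D'Oliveira and Firer proved that the packing radius of a vector in a poset
metric is found by optimally partitioning the maximal elements of its support.
We give a two-paragraph proof of their theorem, for every finite poset and every
finite field. It works from the definitions and needs no lemma.

We then recover their discordancy formula and the correctness of their
differencing method. For the latter, a two-bit encoding replaces a verification
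of thirty-two cases by the fact that generating an ideal commutes with unions.
\end{abstract}

\begin{IEEEkeywords}
Poset codes, packing radius, partition problem.
\end{IEEEkeywords}

\section{Introduction}

The packing radius of a code measures how large an error the code is guaranteed
to correct. For the Hamming metric it can be read off the minimum distance $d$,
being equal to
\[ \left\lfloor \frac{d-1}{2} \right\rfloor . \]
The reason is that a word as close as possible to two code-words is obtained by
sharing out evenly the coordinates in which they differ.

For the poset metrics of Brualdi, Graves and Lawrence \cite{BGL}, the minimum
distance no longer suffices. The main theorem of D'Oliveira and Firer
\cite[Theorem 2]{DF} says what takes its place: one splits the maximal elements
of the support in two, so that the larger of the two generated ideals is as
small as possible. Their proof takes an auxiliary theorem and four lemmas, which
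shrink the search space in stages.

Two earlier criteria for binary codes are close to this theorem. Hyun and Kim
\cite{HK} test whether balls are disjoint by partitioning the whole support (see
also \cite[Proposition 3.1]{HKP}). Kim and Krotov \cite[Proposition 3-1]{KK} do
so by covering the support with two ideals of a prescribed size. The two
constructions we use have precedents in these works. Splitting a support
according to the zeros of another vector occurs in the proofs of
\cite[Lemma 2]{DF} and \cite[Proposition 3.1]{HKP}. Restricting a vector to an
ideal occurs in those of \cite[Proposition 3-1]{KK} and \cite[Lemma 4]{DF}. Our
contribution is a shorter argument, and it has two parts.

The first part, Section \ref{sec:vector}, is the whole proof of the main
theorem. In \cite{DF} the two constructions are applied one after the other, to
bring an optimal vector to a normal form. We instead use one of them for each
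inequality, and then no normal form is needed.

The second part, Sections \ref{sec:poset} and \ref{sec:code}, derives the other
forms that the theorem takes in \cite{DF}: the discordancy formula, its
evaluation by differencing, and the formula for a linear code. We do not treat
the pruning and comparison rules of that paper.

\section{Preliminaries}

\subsection{The Poset Metric}

Throughout, $P$ is a partial order $\preceq$ on $[n]=\{1,\dots,n\}$, with
$n\geq1$. For $X\subseteq[n]$, the ideal generated by $X$ is
\[ \gen{X}=\{k\in[n] : k\preceq j \text{ for some } j\in X\}. \]
We write $\omega_P(X)=|\gen{X}|$, and $M_X$ for the set of maximal elements of
$X$. Transitivity gives
\begin{equation}\label{eq:mono}
X\subseteq\gen{Y}\ \Longrightarrow\ \omega_P(X)\leq\omega_P(Y),
\end{equation}
which applies in particular when $X\subseteq Y$. The notation $A\sqcup B=M$
means that $(A,B)$ is a partition of $M$, with empty parts allowed.

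The support of $x\in\F_q^n$ is $\supp(x)=\{k : x_k\neq0\}$, and the poset metric
is
\[ d_P(x,y)=\omega_P(\supp(x-y)). \]
For an integer $r$ we put $\ball(y,r)=\{x : d_P(x,y)\leq r\}$.

\section{The Packing Radius of a Vector}\label{sec:vector}

All the terms defined from here on are taken from \cite{DF}.

\begin{definition}
For $v\in\F_q^n$, the \textbf{packing radius of $v$} is
\[ R_{d_P}(v)=\max\{r\in\mathbb{Z} : \ball(0,r)\cap\ball(v,r)=\emptyset\}. \]
\end{definition}

\begin{theorem}[{\cite[Theorem 2]{DF}}]\label{thm:main}
For every poset $P$ on $[n]$ and every $v\in\F_q^n$, with $M=M_{\supp(v)}$,
\[ R_{d_P}(v)=\min_{A\sqcup B=M}\max\{\omega_P(A),\omega_P(B)\}-1 . \]
\end{theorem}

\begin{proof}
Call the minimum $\rho$. Given any $x\in\F_q^n$, split $M$ into
\[ A=\{k\in M : x_k\neq0\},\quad B=\{k\in M : x_k=0\}. \]
Then $x$ differs from $0$ at every point of $A$, and from $v$ at every point of
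$B$. By \eqref{eq:mono}, $d_P(x,0)\geq\omega_P(A)$ and
$d_P(x,v)\geq\omega_P(B)$, so one of these distances is at least $\rho$. Hence
$\ball(0,r)$ and $\ball(v,r)$ are disjoint for $r<\rho$.

Now take a partition $(A,B)$ attaining $\rho$, and let $x$ agree with $v$ on
$\gen{A}$ and vanish elsewhere. Every element of $\supp(v)$ is below or equal to
an element of $M=A\cup B$, so
\[ \supp(x)\subseteq\gen{A},\quad
   \supp(x-v)=\supp(v)\setminus\gen{A}\subseteq\gen{B}. \]
By \eqref{eq:mono}, $d_P(x,0)\leq\rho$ and $d_P(x,v)\leq\rho$. Hence
$\ball(0,r)$ and $\ball(v,r)$ meet for $r\geq\rho$.
\end{proof}

The next example shows why $v$ is cut along $\gen{A}$ rather than along $A$.

\begin{example}
Let $1\prec2$ and $3\prec4$ be the only strict relations on $[4]$, and let
$v=1111$. The partition $A=\{2\}$, $B=\{4\}$ attains $\rho=2$, so
$R_{d_P}(v)=1$. The proof produces $x=1100$, at distance $2$ from both $0$ and
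$v$. Cutting along $A$ would produce $0100$, at distance $3$ from $v$.
\end{example}

Let us record what has been saved. The proof in \cite{DF} turns an optimal
vector into an optimal restriction of $v$ (Lemma 2), transfers the minimum to
subsets of the support (Lemma 3), and then modifies an optimal subset and
determines the maximal elements of it and of its complement (Lemma 4). Above,
there is no intermediate minimum, no optimality to preserve, and no set of
maximal elements to determine. For $q=2$ one could also start from the criterion
of \cite{KK}. That route enlarges ideals to a prescribed size by induction,
decomposes the ball accordingly, and must still pass from covers to partitions
of $M$. These steps are absent as well.

The only property of $M$ that we used is
$M\subseteq\supp(v)\subseteq\gen{M}$, and the only properties of $\omega_P$ are
\eqref{eq:mono} and integrality. The same proof therefore applies to poset
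metrics with positive integer weights \cite{HKP}, where $\omega_P(X)$ is the
total weight of $\gen{X}$. It also applies to directed graph metrics \cite{EFM},
where $\gen{X}$ is the set of vertices reachable from $X$ and $M$ is any set
with the property just stated.

\section{The Packing Radius of a Poset}\label{sec:poset}

The right-hand side of Theorem \ref{thm:main} involves only the order, which
suggests a definition.

\begin{definition}
The \textbf{packing radius of a finite poset} $P$ is
\[ R(P)=\min_{A\sqcup B=M_P}\max\{\omega_P(A),\omega_P(B)\}-1 . \]
Computing it is the \textbf{poset partition problem}.
\end{definition}

A set and the ideal it generates have the same maximal elements. Thus Theorem
\ref{thm:main} gives
\begin{equation}\label{eq:equiv}
R_{d_P}(v)=R(\gen{\supp(v)}),
\end{equation}
where the ideal carries the induced order. In particular $R(P)$ is the packing
radius of the all-ones vector. So the problem for vectors and the problem for
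posets are equivalent.

\subsection{Disjoint Ideals}

Suppose that the ideals $\gen{\{a\}}$, $a\in M_P$, are pairwise disjoint, of
sizes $l_a$. Then $\omega_P(A)=\sum_{a\in A}l_a$ for $A\subseteq M_P$. Computing
$R(P)$ now means splitting the list $(l_a)$ so that the larger sum is least,
which is the classical partition problem \cite[Theorem 3]{DF}. Every list of
positive integers arises in this way, from a disjoint union of chains.

\subsection{Arbitrary Ideals}

When ideals overlap, the overlap has to be counted together with the imbalance.

\begin{definition}
The \textbf{discordancy} of a partition $(A,B)$ of $M_P$ is
\[ \Lambda(A,B)=|\omega_P(A)-\omega_P(B)|+|\gen{A}\cap\gen{B}| . \]
Its least value over all partitions is denoted by $\Lambda^*(P)$.
\end{definition}

\begin{theorem}[{\cite[Theorem 5]{DF}}]\label{thm:disc}
For every poset $P$ on $[n]$,
\[ R(P)=\frac{n+\Lambda^*(P)}{2}-1 . \]
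\end{theorem}

\begin{proof}
If $A\sqcup B=M_P$, then $I=\gen{A}$ and $J=\gen{B}$ cover $[n]$, so
$|I|+|J|=n+|I\cap J|$. Therefore
\begin{align*}
2\max\{|I|,|J|\}&=|I|+|J|+\bigl||I|-|J|\bigr|\\
&=n+\Lambda(A,B).
\end{align*}
Minimize over $(A,B)$.
\end{proof}

\subsection{The Differencing Method}

To compute $\Lambda^*(P)$, D'Oliveira and Firer adapt the differencing method of
Karmarkar and Karp \cite{KaKa}, in the complete form due to Korf \cite{Korf}.

\begin{definition}
The \textbf{associating operator} $\oplus$ on $\{0,1,-1,i\}$ is given by
$s\oplus0=0\oplus s=s\oplus s=s$, and by $s\oplus t=i$ in all other cases. The
\textbf{differencing operator} is $s\ominus t=s\oplus t'$, where $t\mapsto t'$
exchanges $1$ and $-1$ and fixes $0$ and $i$. Both act coordinatewise on
vectors. The \textbf{adjacency vector} $\hat a$ of $a\in M_P$ is the indicator
vector of $\gen{\{a\}}$.
\end{definition}

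The method builds a binary tree of lists, with root $(\hat a)_{a\in M_P}$. In a
list with more than one entry, two entries $u$ and $w$ are chosen by any rule.
They are replaced by $u\oplus w$ in one child and by $u\ominus w$ in the other.
Each leaf is thus an expression in which every $\hat a$ occurs exactly once.

An expression in distinct adjacency vectors has an associated pair $(A,B)$,
namely the elements that get a plus sign and those that get a minus sign when
brackets are expanded. That is, an element $a$ occurring in the expression goes
to $B$ if $\hat a$ lies in the right operand of an odd number of operators
$\ominus$, and to $A$ otherwise. We write $S(u)$ for the sum of the coordinates
of $u$, reading $i$ as the imaginary unit.

\begin{theorem}[{\cite[Theorems 6 and 7]{DF}}]
Let $u$ be the value of an expression in which every $\hat a$, $a\in M_P$,
occurs exactly once, and let $(A,B)$ be its associated pair. Then
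\[ S(u)=\omega_P(A)-\omega_P(B)+i\,|\gen{A}\cap\gen{B}| , \]
and so $\Lambda(A,B)=|\Re S(u)|+\Im S(u)$. The least value of this quantity over
the leaves of the tree is $\Lambda^*(P)$.
\end{theorem}

\begin{proof}
Encode $0,1,-1,i$ by the bit pairs $00,10,01,11$, as one does for Belnap's four
truth values \cite{Belnap}. Then $\oplus$ is bitwise ``or'', and $t\mapsto t'$
swaps the bits. A vector becomes a pair $(I,J)$ of subsets of $[n]$, the
supports of its first and second bits, and
\begin{align*}
(I,J)\oplus(K,L)&=(I\cup K,\ J\cup L),\\
(I,J)\ominus(K,L)&=(I\cup L,\ J\cup K).
\end{align*}
These rules build $u$ from the pairs $\hat a=(\gen{\{a\}},\emptyset)$. The same
rules build $(A,B)$ from the pairs $(\{a\},\emptyset)$. Since
$\gen{X\cup Y}=\gen{X}\cup\gen{Y}$, induction on the expression gives
$u=(\gen{A},\gen{B})$. The formula for $S(u)$ follows, because the coordinates
of the vector $(I,J)$ add up to
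\[ |I\setminus J|-|J\setminus I|+i\,|I\cap J|=|I|-|J|+i\,|I\cap J| . \]

It remains to see that each partition $(X,Y)$ of $M_P$ occurs at a leaf, up to
order. Call an entry compatible if its associated pair is contained,
componentwise, in $(X,Y)$ or in $(Y,X)$. All entries of the root are compatible.
If $u$ and $w$ are compatible with the same order, then $u\oplus w$ is
compatible, and if with opposite orders, then $u\ominus w$ is. Descending
accordingly, we reach a leaf whose pair is $(X,Y)$ or $(Y,X)$. These two pairs
have the same discordancy.
\end{proof}

\begin{example}
Let $1\prec3$, $1\prec4$ and $2\prec5$ be the only strict relations on $[5]$.
Then
\[ (\hat3\oplus\hat4)\ominus\hat5=(1,-1,1,1,-1), \]
which encodes the ideals $\{1,3,4\}$ and $\{2,5\}$ and has discordancy $1$. By
Theorem \ref{thm:disc}, $\Lambda^*(P)$ has the parity of $n$. Hence
$\Lambda^*(P)=1$ and $R(P)=2$.
\end{example}

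\section{The Packing Radius of a Code}\label{sec:code}

For a code $C$ with at least two words, $R_{d_P}(C)$ denotes the largest integer
$r$ for which the balls of radius $r$ about distinct code-words are disjoint.

\begin{corollary}
For every poset $P$ on $[n]$ and every nonzero linear code $C\subseteq\F_q^n$,
\[ R_{d_P}(C)=\min_{v\in C\setminus\{0\}}R(\gen{\supp(v)}) . \]
\end{corollary}

\begin{proof}
Translations preserve $d_P$. So the balls of radius $r$ about distinct
$c,c'\in C$ are disjoint exactly when $r\leq R_{d_P}(c-c')$. The differences
$c-c'$ run through $C\setminus\{0\}$, and \eqref{eq:equiv} finishes the proof.
\end{proof}

\begin{example}
Let $v\neq0$ and $m=d_P(v,0)$. For an anti-chain, the best partition halves the
support, and $R_{d_P}(v)=\lceil m/2\rceil-1$. For a chain, the support has one
maximal element, and $R_{d_P}(v)=m-1$. A linear code of minimum distance $d$
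thus has packing radius $\lfloor(d-1)/2\rfloor$ in the first case and $d-1$ in
the second.
\end{example}

\end{document}
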